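# HOW MUCH VALIDATION DATA DOES LONG-TAIL REJECTION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plug-in methods for learning to reject (L2R) under the worst-group error tune one weight for each of $K$ label groups on a validation sample. Uniform convergence then asks for order $K$ examples from every group, including the rarest. We determine, up to logarithmic factors, how many are needed. Suppose the reject score is fixed, each group has $m$ examples, and we compete with rules that have constant coverage in every group and do not greatly over-predict any group. For a constant rejection cost and label prior $\pi$, the minimax excess risk is $\sum_k\min\{\pi_k,\sqrt{\pi_k/m}\}$, the rate for estimating $\pi$ in total variation from $m$ draws. For power-law priors, this removes all polynomial dependence on $K$. A mixture of plug-in rules attains the rate. For these priors, every method that returns a single plug-in rule is polynomially slower, and tuning the reject score as well brings back the dependence on $K$.

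## 1 INTRODUCTION

A classifier that abstains on uncertain inputs (Chow, 1970) can reduce its average error while remaining inaccurate on minority groups (Jones et al., 2021). Narasimhan et al. (2024) therefore study L2R under the balanced and worst-group errors. They show that optimal rules re-weight the class probabilities and compare the largest one with an input-dependent *reject score*. Their algorithms tune these weights for a pre-trained model on held-out data.

Their experiments use two groups, head and tail. Protecting every class would require a thousand weights on ImageNet, where their validation split has about ten images per class. Moreover, the error of a rare class depends on all of these weights: accepting more predictions of any other label may accept more mistakes on that class. This leads to our question: *how many validation examples per group does it take to tune a worst-group rejector?*

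We find that the answer depends on how the accepted predictions are spread over the groups. A rule can give up a rarely predicted label cheaply, so it need not learn whom that label harms. With a fixed number of examples per group, class imbalance thus makes tuning easier. Our contributions are:

(i) We give an algorithm whose excess worst-group L2R risk depends on $K$ only through logarithms and the competing rule's distribution of predictions. It assumes nothing about the pre-trained model (§3–4, Theorem 1).

(ii) We prove a matching lower bound for every prior on at least 50 classes, valid for all learners (§3, Theorem 2).

(iii) For power-law priors, we find the optimal rate among learners that return one plug-in rule, and show that it is polynomially slower (§5.1, Theorem 7).

(iv) We show that tuning the coefficients of the reject score needs order $K$ examples per class, even for power-law priors (§5.2, Proposition 8).

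Table 1: Minimax excess risk, up to logarithmic factors, for $\pi_k\propto k^{-a}$ with $a>1$. The rejection cost is a small constant, and competitors are regular in the sense of §3.2. The first two upper bounds hold for all $K$ and are tight for $K\ge m$.

| Tuned parameters | Output | Excess risk | Reference |
|---|---|---|---|
| Group weights | Any mechanism | $m^{-\min\{1-1/a,\,1/2\}}$ | Corollary 3 |
| Group weights | One plug-in rule | $m^{-(a-1)/(2a-1)}$ | Theorem 7 |
| Weights and reject score | Any mechanism | $\min\{1,\sqrt{K/m}\}$ | Proposition 8 |

## 2 WORST-GROUP L2R AND PLUG-IN RULES

### 2.1 The Worst-group Risk

Let $\mathbb P$ be a distribution on $\mathcal X\times[L]$. The labels are partitioned into $K\ge2$ groups $G_1,\dots,G_K$ with priors $\pi_1\ge\dots\ge\pi_K>0$. A *mechanism* $F$ is a distribution over pairs of a classifier $h$ and a rejector $r:\mathcal X\to\{0,1\}$, drawn afresh for each input. Define

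$$q_k(F)=\mathbb P(r(x)=0\mid y\in G_k),\qquad e_k(F)=\mathbb P(h(x)\ne y\mid r(x)=0,\ y\in G_k),$$

with $e_k=1$ if $q_k=0$. For a cost $c\in(0,1]$, the worst-group L2R risk is

$$R(F)=\max_k e_k(F)+c\,\rho(F),\qquad \rho(F)=\mathbb P(r(x)=1).$$

For a target $t\in[0,1]$, let $\ell^t=\mathbf 1(r(x)=0)\,(\mathbf 1(h(x)\ne y)-t)$. Then

$$g^t_k(F):=\mathbb E[\ell^t\mid y\in G_k]=q_k(F)\,(e_k(F)-t)\tag{1}$$

is linear in $F$, and $g_k^t(F)<0$ implies $e_k(F)<t$.

### 2.2 Tuning a Plug-in Rule

Fix a model $p:\mathcal X\to\Delta_L$, a reject score $s:\mathcal X\to\mathbb R$, and a set $\mathcal W$ of $N$ positive weights. Our bounds depend on $N$ only through $\log N$, so $\mathcal W$ may be all positive floating-point numbers. Writing $[y]$ for the group of $y$, we identify $u\in\mathcal W^K$ with the rule

$$h_u(x)=\arg\max_y u_{[y]}p_y(x),\qquad r_u(x)=1\iff\max_y u_{[y]}p_y(x)<s(x).\tag{2}$$

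Ties go to the smallest label. The rules of Narasimhan et al. (2024) have $s=\sum_y v_{[y]}p_y-c$. We hold $s$ fixed until §5.2.

The learner receives two independent samples $S_1,S_2$, each containing $m$ i.i.d. examples from every group. It also receives an independent sample $S_0$ of $Km$ unlabeled inputs from $\mathbb P$.

## 3 THE MINIMAX RATE

### 3.1 Does Uniform Convergence Suffice?

Narasimhan et al. (2024, Theorem 4 and Appendix A.4) leave estimation errors in their guarantee and suggest bounding them through the capacity of the plug-in family. Related analyses of non-decomposable metrics do so (Narasimhan et al., 2015; Tavker et al., 2020; Wang et al., 2023). However, the errors of the rules (2) on a single class can shatter $K-1$ points, each accepted when one other weight is large. This route therefore gives about $\sqrt{K/m}$, which is vacuous for $m<K$. Hsu et al. (2016) meet the same linear dimension when learning market prices.

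Multi-distribution learning reduces the total sample size by choosing where to sample (Haghtalab et al., 2022; Zhang et al., 2024), but it may request most examples from one rare group. Other work on selective prediction studies class-specific thresholds (Lin et al., 2021), the two-class case (Rava & Gang, 2026), and VC-type bounds for choosing among selective rules (Cieślak & Czyżewski, 2026). We know of no earlier bound for the worst-group L2R risk that improves with label imbalance.

### 3.2 Matching Upper and Lower Bounds

For a rule $u$, let $\kappa(u)=\min_kq_k(u)$ and $D_k(u)=\mathbb P(r_u(x)=0,\ h_u(x)\in G_k)$. For a nonnegative vector $D$, define

$$\Phi_m(D)=\sum_k\min\Big\{cD_k,\ \sqrt{cD_k/m}\Big\}.$$

Constants hidden by $\lesssim$ and $\gtrsim$ are universal unless stated otherwise.

**Theorem 1.** *For every $\mathbb P,p,s$ and every $u\in\mathcal W^K$ with $\kappa(u)>0$, the output $\hat F$ of Algorithm 1 satisfies*

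$$\mathbb E R(\hat F)-R(u)\ \lesssim\ \frac{\log K\,\sqrt{\log(KNm)}}{\kappa(u)}\Big(\frac1{\sqrt m}+\Phi_m(D(u))\Big).$$

Call $u$ *$C$-regular* if $\kappa(u)\ge1/C$ and $D_k(u)\le C\pi_{k-1}$ for all $k\ge2$. The first condition is a quantitative form of the coverage assumption of Narasimhan et al. (2024). The second holds whenever a prediction of any group names the true group with probability at least $1/C$.

**Theorem 2.** *Let $K=L\ge50$ and $\{1,2\}\subseteq\mathcal W$. Fix any prior $\pi$, any $c\in(0,1]$ and any $m\ge1$. There are $p$ and a constant $s$ such that, for every learner, some distribution with prior $\pi$ has a 2-regular rule $u$ with*

$$\mathbb E R(\hat F)-R(u)\ \gtrsim\ \frac1{\sqrt m}+\Phi_m(\pi).$$

*The learner may know $\pi,p,s$ and may output any mechanism.*

A $C$-regular rule has $\Phi_m(D(u))\le m^{-1/2}+C\,\Phi_m(\pi)$, so the bounds match.

**Corollary 3.** *In the setting of Theorem 2, and for each constant $C\ge2$, the minimax excess risk against $C$-regular rules is $m^{-1/2}+\Phi_m(\pi)$ up to logarithmic factors.*

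**Remark 1 (Imbalance helps).** For constant $c$, and up to an additive $O(m^{-1/2})$, $\Phi_m(\pi)$ has the order of the expected $\ell_1$ error of the empirical distribution of $m$ draws from $\pi$ (Berend & Kontorovich, 2013). It is symmetric and concave in $\pi$, so it is largest for the uniform prior, where it equals $\min\{c,\sqrt{cK/m}\}$. For $\pi_k\propto k^{-a}$, splitting the sum at $k=m^{1/a}$ gives the first row of Table 1.

## 4 AN ALGORITHM THAT ATTAINS THE RATE

Let $\hat g^t_k$ be the estimate of $g_k^t$ on $S_1$, and let $\hat\rho,\hat D$ be the estimates of $\rho,D$ on $S_0$. Set

$$\epsilon=\sqrt{2\log(4KNm)/m},\qquad \mathcal T=\{0,\tfrac1m,\dots,1\},\qquad\theta_t(u)=\max_k\hat g^t_k(u).$$

### 4.1 Relaxing a Rule

Lowering the weights of other groups never hurts a group.

**Lemma 4.** *Suppose $w\le u$ coordinatewise and $w_k=u_k$. Every input that $u$ answers with a label in $G_k$ gets the same answer from $w$. Moreover, $\ell^t(w;x,y)\le\ell^t(u;x,y)$ for all $x$ and all $y\in G_k$.*

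Given $(u,t)$ and $J\subseteq[K]$, the *relaxation* $u^J$ is the coordinatewise least $w\in\mathcal W^K$ that agrees with $u$ on $J$ and satisfies $\hat g_k^t(w)\le\theta_t(u)$ for all $k$. To compute it, start all weights outside $J$ at their minimum. Then repeatedly raise the weight of a violated group to the next value in $\mathcal W$. This is the ascending procedure familiar from markets with substitutes (Kelso & Crawford, 1982); Appendix A.1 proves its correctness. By minimality and Lemma 4,

$$u^J\le u^{J'}\le u\quad\text{for }J\subseteq J',\qquad\rho(u^J)\le\rho(u)+\sum_{k\notin J}D_k(u).\tag{3}$$

The last inequality also holds for $\hat\rho,\hat D$.

Given the data of the other groups, a relaxation is determined by few weights. A counting argument in the style of sample compression (Littlestone & Warmuth, 1986) then gives the following.

**Lemma 5.** *With probability at least $1-\frac1{4m}$, the following hold for all $(u,t)\in\mathcal W^K\times\mathcal T$.*

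*(a) For all $J,B\subseteq[K]$, $\ \sum_{k\in B}(g^t_k-\hat g^t_k)(u^J)\le\epsilon\sqrt{|B|(|B|+|J|)}$.*

*(b) For all $k\in J\subseteq J'$ and $\gamma\in(0,1]$, the increment $\Delta=g^t_k(u^{J'})-g^t_k(u^J)$ and its empirical version $\hat\Delta\ge0$ satisfy $(1-\gamma)\Delta\le\hat\Delta+|J'|\epsilon^2/\gamma$.*

### 4.2 Mixing Relaxations

Keeping $d$ weights costs about $\epsilon\sqrt d$ in estimation error by part (a). Part (b) offers a cheaper option. If we fall back to a coarser relaxation with probability $\gamma$, the reduction in loss absorbs all but $d\epsilon^2/\gamma$ of that error, and we pay only a $\gamma$ fraction of the extra rejections.

We do this at every scale $d=2^l$. The construction resembles chaining (Dudley, 1967) with an offset term (Liang et al., 2015), with the offset supplied by randomized abstention. Part (b) helps only the groups whose weights are kept. To balance this help across groups, we use exponentiated gradient updates as in Narasimhan et al. (2024), fed with fresh examples as in Haghtalab et al. (2022).

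Let $T_d(D)$ be the sum of all but the $d$ largest entries of $D$. Put $H=\lceil\log_2K\rceil$ and

$$\hat\Phi(u)=\sum_k\min\Big\{c\hat D_k(u),\ \epsilon\sqrt{c\hat D_k(u)}\Big\},\qquad\xi(u)=9H\epsilon+4H\hat\Phi(u).$$

Given $(u,t)$ and $\beta\in\Delta_K$, define a mechanism $F_\beta$ as follows.

- For $0\le l\le H$, let $J_l$ contain the $2^l$ groups with the largest $\beta_k$ and the $2^l$ groups with the largest $\hat D_k(u)$. Thus $J_0\subseteq\dots\subseteq J_H=[K]$.
- For $1\le l\le H$, let $X_l=c\,T_{2^{l-1}}(\hat D(u))$ and $\gamma_l=\min\{1,\epsilon\sqrt{2^{l-1}/X_l}\}$, with $\gamma_l=1$ if $X_l=0$.
- Start at level 0. Move from level $l-1$ to level $l$ with probability $1-\gamma_l$, and otherwise stop. Predict with $u^{J_l}$, where $l$ is the last level reached.

**Lemma 6.** *On the event of Lemma 5, for all $u,t,\beta$,*

$$\sum_k\beta_kg^t_k(F_\beta)\le\theta_t(u)+3(H+1)\epsilon+4H\hat\Phi(u),\qquad c\hat\rho(F_\beta)\le c\hat\rho(u)+H\hat\Phi(u).$$

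Call $(u,t)\in\mathcal W^K\times\mathcal T$ *admissible* if $t=1$ or $\theta_t(u)<-\xi(u)$.

**Algorithm 1** Mixed Relaxations

1. Choose an admissible $(u,t)$ minimizing $t+c\hat\rho(u)+\xi(u)$.
2. Let $\beta^1$ be uniform. For $\tau=1,\dots,m$:
   - Let $\tilde g_k^\tau$ be the expected loss $\ell^t$ of $F_{\beta^\tau}$ on the $\tau$-th example of group $k$ in $S_2$.
   - Set $\beta_k^{\tau+1}\propto\beta_k^\tau\exp\big(\sqrt{8\log(K)/m}\ \tilde g_k^\tau\big)$.
3. Return $\hat F=\frac1m\sum_\tau F_{\beta^\tau}$.

We do not claim that line 1 is efficient. The other lines take time polynomial in $K,N,m$, and they can start from any admissible pair found by a heuristic on $S_0,S_1$. With probability at least $1-1/m$, the output then satisfies the computable bound

$$R(\hat F)\le t+c\hat\rho(u)+\xi(u).\tag{4}$$

## 5 EXTENSION TO OTHER TUNING PROBLEMS

### 5.1 Does a Single Plug-in Rule Suffice?

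Narasimhan et al. (2024) analyze a stochastic mechanism but deploy a single rule. That restriction changes the minimax rate.

**Theorem 7.** *(a) Some learner that returns a single $\hat u\in\mathcal W^K$ satisfies, for every $u$ with $\kappa(u)>0$,*

$$\mathbb ER(\hat u)-R(u)\ \lesssim\ \min_{1\le d\le K}\Big\{\frac{\epsilon\sqrt d}{\kappa(u)}+c\,T_d(D(u))\Big\}.$$

*(b) Fix $a>1$ and $c\in(0,1]$. Let $\pi_k\propto k^{-a}$, $\mathcal W=\{1,2\}$ and $K=L\ge m$, with $m$ sufficiently large. There are $p,s$ such that every learner that returns a single $\hat u\in\mathcal W^K$ has, for some distribution with prior $\pi$ and some $O(1)$-regular $u$,*

$$\mathbb ER(\hat u)-R(u)\ \gtrsim_{a,c}\ m^{-(a-1)/(2a-1)}.$$

Taking $d\approx m^{1/(2a-1)}$ shows that the two parts match up to logarithms. For $a=2$, single rules converge at rate $m^{-1/3}$ and mixtures at rate $m^{-1/2}$. The lower bound embeds an erasure code in the group constraints, so that a single rule cannot give up only a small part of its coverage.

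### 5.2 Tuning the Reject Score

A list of $M$ candidate reject scores can be handled by optimizing over it in line 1 and replacing $N$ by $NM$ in $\epsilon$. Tuning all $K$ coefficients of the score is much more expensive.

**Proposition 8.** *Let $K=L\ge50$ and $c\le1/12$. Let the competitors be the 2-regular rules (2) with $u\equiv1$ and $s=\sum_jv_jp_j$ for $v\in\{0,1\}^K$. For every prior $\pi$, the minimax excess risk over all learners is $\gtrsim\min\{c\pi_1,\sqrt{c\pi_1K/m}\}$.*

For a power-law prior, $\pi_1$ is bounded below. The bound then matches, up to logarithms, the one obtained by applying uniform convergence to (1) with $(u,v)$ on a grid.

## 6 CONCLUSION

With a fixed reject score, tuning a worst-group rejector against regular competitors is as hard as estimating the label prior in total variation. For power-law priors, attaining this rate requires going beyond a single plug-in rule. Our results concern rates, and their constants are too large to certify anything with ten examples per class. It remains open to remove the logarithmic factors and to find useful conditions under which line 1 of Algorithm 1 is tractable.

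## REFERENCES

D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statistics & Probability Letters*, 2013.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

C. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.

D. Cieślak and A. Czyżewski. The price of choice in selective prediction. arXiv:2610.29067, 2026.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.

N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. In *NeurIPS*, 2022.

J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? In *STOC*, 2016.

E. Jones, S. Sagawa, P. W. Koh, A. Kumar, and P. Liang. Selective classification can magnify disparities across groups. In *ICLR*, 2021.

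A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

Z. Lin, C. Xiao, L. Glass, M. B. Westover, and J. Sun. SCRIB: Set-classifier with class-specific risk bounds for blackbox models. arXiv:2103.03945, 2021.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

H. Narasimhan, H. Ramaswamy, A. Saha, and S. Agarwal. Consistent multiclass algorithms for complex performance measures. In *ICML*, 2015.

H. Narasimhan, A. K. Menon, W. Jitkrittum, N. Gupta, and S. Kumar. Learning to reject meets long-tail learning. In *ICLR*, 2024.

B. Rava and B. Gang. Neyman-Pearson classification with indecisions: Simultaneous control of selective type I and type II errors. arXiv:2610.04233, 2026.

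M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 1996.

S. K. Tavker, H. G. Ramaswamy, and H. Narasimhan. Consistent plug-in classifiers for complex objectives and constraints. In *NeurIPS*, 2020.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Wang, H. Narasimhan, Y. Zhou, S. Hooker, M. Lukasik, and A. K. Menon. Robust distillation for worst-class performance: on the interplay between teacher and student objectives. In *UAI*, 2023.

Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. In *COLT*, 2024.

# APPENDIX

## A PROOFS OF THE UPPER BOUNDS

Write $\delta=e^{-2m\epsilon^2}=(4KNm)^{-4}$. We omit the superscript $t$ when it is fixed.

### A.1 Proof of Lemma 4 and Existence of Relaxations

If $u$ answers with a label in $G_k$, that label keeps its score under $w$ and no other score rises. So $w$ gives the same answer. If $u$ rejects, so does $w$. In the remaining case, $u$ incurs the largest possible loss $1-t$ on every $y\in G_k$. □

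Fix $t,\theta$, sets $B\subseteq I\subseteq[K]$, and $a\in\mathcal W^I$. Call $z\in\mathcal W^K$ *feasible* if $z|_I=a$ and $\hat g_k(z)\le\theta$ for all $k\notin B$. Suppose a feasible vector exists, and run the ascending procedure on these constraints, starting from $a$ on $I$ and the minimum weight elsewhere.

The iterate $w$ stays below every feasible $z$. Indeed, if constraint $k$ is violated at $w\le z$, Lemma 4 forces $w_k<z_k$. Hence $k\notin I$, and $w_k$ can be raised without exceeding $z_k$. The procedure therefore ends within $KN$ steps at the least feasible vector, which we call $\Lambda(I,a,B)$. This vector does not depend on the examples of the groups in $B$. With $\theta=\theta_t(u)$, we have $u^J=\Lambda(J,u|_J,\emptyset)$.

### A.2 Proof of Lemma 5

We first claim that, for every $B$,

$$u^J=\Lambda\big(J\cup B,\ u^J|_{J\cup B},\ B\big).\tag{5}$$

The vector $u^J$ is feasible for the problem on the right, so the least solution $w$ of that problem exists and $w\le u^J$. For $k\in B$ we have $w_k=u^J_k$, and Lemma 4 gives $\hat g_k(w)\le\hat g_k(u^J)\le\theta$. Thus $w$ satisfies all constraints and agrees with $u$ on $J$, which implies $w\ge u^J$.

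Each $\theta_t(u)$ is a multiple of $m^{-2}$ in $[-1,1]$. There are therefore at most $6m^3$ possible pairs $(t,\theta)$. Fix one.

(a) Fix $J,B$ with $|J|=j$ and $|B|=b\ge1$, and condition on the examples outside $B$. By (5), there are at most $N^{b+j}$ candidates for $u^J$. For each candidate, the left side of (a) is a sum of $bm$ independent centered terms of range $1/m$. By Hoeffding's inequality, it exceeds $\epsilon\sqrt{b(b+j)}$ with probability at most $\delta^{b+j}$. There are at most $K^{b+j}$ choices of $(J,B)$.

(b) Fix $k\in J\subseteq J'$ with $|J'|=j$, and condition on the examples outside group $k$. By (5) with $B=\{k\}$, the pair $(u^J,u^{J'})$ is determined by $u|_{J'}$, so there are at most $N^j$ candidates. By Lemma 4, the difference of their losses on $G_k$ lies in $[0,1]$. The multiplicative Chernoff bound gives

$$\Delta-\hat\Delta\le2\epsilon\sqrt{j\Delta}\le\gamma\Delta+j\epsilon^2/\gamma\quad\text{for all }\gamma>0,$$

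except with probability $\delta^j$. There are at most $(4K)^j$ triples $(k,J,J')$.

With $\alpha=4KN\delta\le1/4$, the total failure probability is at most

$$6m^3\Big(\sum_{b\ge1,\,j\ge0}\alpha^{b+j}+\sum_{j\ge1}\alpha^j\Big)\le24m^3\alpha\le\frac1{4m}.\qquad\square$$

### A.3 Proof of Lemma 6

Write $u^l=u^{J_l}$, $\theta=\theta_t(u)$ and $\hat\Phi=\hat\Phi(u)$. Let $\omega_l=\prod_{i=1}^l(1-\gamma_i)$ be the probability of reaching level $l$, and let $\lambda_l$ be the probability of ending there.

**Rejections.** We show that $\gamma_lX_l\le\hat\Phi$. Put $d=2^{l-1}$ and $f(z)=\min\{z,\epsilon\sqrt z\}$, so that $\gamma_lX_l=d\,f(X_l/d)$. The case $X_l=0$ is trivial. If the $d$ largest entries of $c\hat D(u)$ are all at least $X_l/d$, they contribute at least $d\,f(X_l/d)$ to $\hat\Phi$. Otherwise the remaining entries are all below $X_l/d$ and sum to $X_l$. They then contribute at least $d\,f(X_l/d)$, because $f(z)/z$ is non-increasing.

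Since $\lambda_{l-1}\le\gamma_l$ and $u^H=u$, Eq. (3) gives

$$c\hat\rho(F_\beta)\le c\hat\rho(u)+\sum_{l=1}^H\gamma_lX_l\le c\hat\rho(u)+H\hat\Phi.$$

**One group.** Fix $k$, and let $i$ be the first level with $k\in J_i$. For $l>i$, put $\Delta_l=g_k(u^l)-g_k(u^{l-1})$. Summation by parts gives

$$g_k(F_\beta)=\sum_{l<i}\lambda_lg_k(u^l)+\omega_ig_k(u^i)+\sum_{l>i}\omega_l\Delta_l.$$

If $\gamma_l<1$, then $|J_l|\epsilon^2/\gamma_l\le2^{l+1}\epsilon^2/\gamma_l=4\gamma_lX_l$. Lemma 5(b) therefore yields

$$\omega_l\Delta_l=\omega_{l-1}(1-\gamma_l)\Delta_l\le\omega_i\hat\Delta_l+4\hat\Phi.$$

This also holds if $\gamma_l=1$, since the left side then vanishes. The terms $\hat\Delta_l$ sum to $\hat g_k(u)-\hat g_k(u^i)$. Let $z_{kl}=\max\{0,(g_k-\hat g_k)(u^l)\}$. Using $\hat g_k(u^l)\le\theta$ for all $l$, and $\sum_{l<i}\lambda_l+\omega_i=1$, we obtain

$$g_k(F_\beta)\le\theta+\sum_{l\le i}z_{kl}+4H\hat\Phi.\tag{6}$$

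**Averaging over groups.** Level $l$ appears in (6) exactly when $k\notin J_{l-1}$, where $J_{-1}=\emptyset$. Such groups have $\beta_k\le2^{1-l}$. Apply Lemma 5(a) to $B=\{k:z_{kl}>\epsilon\}$ to get

$$\sum_{k\in B}(z_{kl}-\epsilon)\le\epsilon\sqrt{|B|(|B|+|J_l|)}-\epsilon|B|\le\epsilon|J_l|/2\le2^l\epsilon.$$

Hence $\sum_{k\notin J_{l-1}}\beta_kz_{kl}\le\epsilon+2^{1-l}2^l\epsilon=3\epsilon$. Averaging (6) with weights $\beta$ and summing over the $H+1$ levels proves the lemma. □

### A.4 Proof of Theorem 1

Let $u^*$ be the competitor, and let $(u,t)$ be the pair chosen in line 1. We use the event of Lemma 5 and three further events.

- $|\hat\rho(w)-\rho(w)|\le\epsilon$ for all $w\in\mathcal W^K$. By Hoeffding's inequality, this fails with probability at most $2(N\delta)^K$.
- $\hat g_k^{t'}(u^*)\le g_k^{t'}(u^*)+\epsilon$ for all $k$ and $t'\in\mathcal T$. This fails with probability at most $K(m+1)\delta$.
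- The average over $\tau$ of $g_k(F_{\beta^\tau})-\tilde g_k^\tau$ is at most $\epsilon$ for each $k$, and so is the average of $\sum_k\beta_k^\tau(\tilde g_k^\tau-g_k(F_{\beta^\tau}))$. Given $S_0,S_1$, these are martingale differences of range 1. By the Azuma–Hoeffding inequality, this fails with probability at most $(K+1)\delta$.

All four events hold with probability at least $1-1/m$. Assume that they do.

For gains in an interval of length 1, exponential weights with our step size have average regret at most $\sqrt{\log(K)/(2m)}\le\epsilon$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). With Lemma 6, this gives

$$\max_kg_k(\hat F)\le\frac1m\sum_\tau\sum_k\beta^\tau_kg_k(F_{\beta^\tau})+3\epsilon\le\theta_t(u)+\xi(u).$$

By admissibility, either the right side is negative or $t=1$. In both cases $\max_ke_k(\hat F)\le t$. Also, $c\rho(\hat F)\le c\hat\rho(u)+H\hat\Phi(u)+\epsilon$. This proves (4).

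Put $e^*=\max_ke_k(u^*)$, $\kappa=\kappa(u^*)$ and $\xi^*=\xi(u^*)$. For $t'\ge e^*$, Eq. (1) gives $g_k^{t'}(u^*)\le-\kappa(t'-e^*)$. Take the least $t'\in\mathcal T$ exceeding $e^*+(\xi^*+\epsilon)/\kappa$, or $t'=1$ if there is none. Then $(u^*,t')$ is admissible and $t'\le e^*+2\xi^*/\kappa+1/m$. By (4) and the minimization in line 1,

$$R(\hat F)\le t'+c\hat\rho(u^*)+\xi^*\le R(u^*)+5\xi^*/\kappa.$$

Jensen's inequality gives $\mathbb E\hat\Phi(u^*)\le\epsilon\sqrt m\,\Phi_m(D(u^*))$. Since $R\le2$, the failure event adds at most $2/m$ to the expected risk. □

### A.5 Proof of Theorem 7(a)

Among triples $(u,t,J)$ with $t=1$ or $\theta_t(u)<-\epsilon\sqrt{|J|+1}$, minimize $t+c\hat\rho(u^J)$ and return $u^J$. Assume the event of Lemma 5 and the first two further events of A.4. Lemma 5(a) with $|B|=1$ gives $R(u^J)\le t+c\hat\rho(u^J)+\epsilon$.

Let $J^*$ index the $d$ largest entries of $D(u^*)$. As in A.4, the triple $(u^*,t',J^*)$ is allowed for some $t'\le e^*+\epsilon(\sqrt{d+1}+1)/\kappa+1/m$. By (3), its objective is at most $t'+c\rho(u^*)+cT_d(D(u^*))+\epsilon$. The failure event again adds at most $2/m$. □

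## B PROOFS OF THE LOWER BOUNDS

Each label $j$ has a *core* point $x_j$, a *fringe* point $x_j'$ and a *private* point $x_j''$. At $x_j$ and $x_j''$, the model puts probability 1 on $j$. At $x_j'$, it puts $1/2$ on $j$ and spreads the rest evenly. Let $s\equiv3/4$. A rule $u\in\{1,2\}^K$ always answers $j$ at $x_j$ and $x_j''$. It answers $j$ at $x'_j$ if $u_j=2$, in which case we say $j$ is *on*, and otherwise it rejects $x_j'$. Classes not mentioned in a construction are supported on their private points.

Only the laws of the one or two rarest classes will vary. Together, $n$ rarest classes have prior at most $n/K$, and revealing the labels of $S_0$ can only increase divergence. So the KL divergence between two laws of the data is at most $3m$ per varying class, times the largest divergence for one example of such a class.

We use the two-point and Pinsker inequalities (Tsybakov, 2009, Chapter 2) in the following form. If $Y_+,Y_-\ge0$ are functions of the learner's output and $Y_++Y_-\ge b$, then

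$$\mathbb E_+Y_++\mathbb E_-Y_-\ge b\,\big(1-\sqrt{\mathrm{KL}/2}\big).\tag{7}$$

We also use $\log\frac{1+\gamma}{1-\gamma}\le3\gamma$ for $0\le\gamma\le1/2$.

### B.1 Proof of Theorem 2

**Construction.** Let $n=\lfloor(K-2)/48\rfloor$ and $V=\{K-1,K\}$. For $i\in[n]$, define

$$A_{i,+}=\{48i-3,48i-2\},\quad A_{i,-}=\{48i-1,48i\},\quad z_i=\pi_{48i},\quad\gamma_i=\min\Big\{\frac12,\frac1{24\sqrt{mcz_i}}\Big\}.$$

Since $\pi$ is sorted,

$$\sum_icz_i\le\frac1{48},\qquad\sum_Ac\,\pi(A)\le\frac1{12},\qquad\pi(V)\le\frac1{25},\tag{8}$$

where $A$ ranges over the pairs $A_{i,b}$. The core of a pair consists of its two core points, and its fringe of its two fringe points. Mass placed on either is split equally between the two points. For $\sigma\in\{\pm1\}^n$, define the class laws as follows.

- Both classes of $A=A_{i,b}$ put mass $z_i/\pi(A)\le1/2$ on the fringe of $A$, and the rest on its core.
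- Each class of $V$ puts mass $Q_{i,b}=8cz_i(1+b\sigma_i\gamma_i)$ on the fringe of $A_{i,b}$. It puts mass $\sum_i8cz_i(1-\gamma_i)$ on its own private point, and the rest on the core of $V$.

By (8), the fringe and private masses of a class in $V$ total at most $1/2$.

Let $u^\sigma$ turn on exactly the pairs $A_{i,-\sigma_i}$. Every class in $V$ or in a pair $A$ then has error exactly $1/2$, and every other class has error 0. All coverages are at least $1/2$. A label in one of these pairs is predicted with probability at most the prior of its pair, and any other label $j$ with probability $\pi_j$. Thus $u^\sigma$ is 2-regular.

**A linear lower bound on the risk.** Take $t=1/2$. Set $\beta_k=3c\pi(A)$ for $k\in A$, set $\beta_k=\beta_V:=1/8+c\pi(V)\le1/4$ for $k\in V$, and set $\beta_k=0$ otherwise. By (8), $\sum_k\beta_k\le1$.

The two classes of a pair $A$ have the same law, so every mechanism has $\max_ke_k\ge1/2$. Eq. (1) then gives $g_k\le\max_je_j-1/2$ for all $k$. Hence

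$$R(F)\ge\tfrac12+\mathcal L(F),\qquad\mathcal L(F):=\sum_k\beta_kg_k(F)+c\rho(F),$$

with equality at $u^\sigma$.

The functional $\mathcal L$ is a sum of costs over points. On a core, answering within the pair costs 0, and every other action has nonnegative cost. On a private point, the correct answer is cheapest. On the fringe of $A_{i,b}$, the costs are as follows, with half incurred at each point:

- answering within the pair costs $\beta_VQ_{i,b}\le3cz_i$;
- any other answer costs at least $3cz_i$;
- rejecting costs $c(z_i+\pi(V)Q_{i,b})$.

The first cost minus the third equals $Q_{i,b}/8-cz_i=b\sigma_icz_i\gamma_i$. If $F$ accepts on this fringe with probability $\alpha_{i,b}$, it follows that

$$R(F)-R(u^\sigma)\ge\sum_icz_i\gamma_i\,\big(\alpha_{i,\sigma_i}+1-\alpha_{i,-\sigma_i}\big).$$

The $i$-th bracket is nonnegative, and its values for $\sigma_i=\pm1$ sum to 2. Flipping $\sigma_i$ gives a divergence of at most $48cz_i\gamma_i^2$ for one example from $V$. For all the data, the divergence is at most $288mcz_i\gamma_i^2\le1/2$. Averaging (7) over $\sigma$ shows that, for some $\sigma$, the expected excess risk is at least

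$$\frac12\sum_icz_i\gamma_i\ \ge\ \frac1{48}\sum_i\min\Big\{cz_i,\sqrt{cz_i/m}\Big\}.\tag{9}$$

Assign each $k\ge48$ to the largest $i\le n$ with $48i\le k$. Each $i$ receives at most 50 indices, all with $\pi_k\le z_i$. So (9) is at least $(\Phi_m(\pi)-47/\sqrt m)/2400$.

**The term $m^{-1/2}$.** Let $\gamma=1/(10\sqrt m)$ and $\lambda=1/(1-\gamma)$. In this paragraph and the next, call the two classes of $V$ class 1 and class 2. Cell $j$ consists of $x_j$ and $x'_j$, and mass in a cell is split between them in proportions $1-\gamma$ and $\gamma$. Under hypothesis $+$, the two classes have cell masses proportional to $(3,\lambda)$ and $(1,3\lambda)$. Under hypothesis $-$, the masses are proportional to $(3\lambda,1)$ and $(\lambda,3)$. Turning on only label 1 under $+$, or only label 2 under $-$, makes both errors $1/4$. This rule is 2-regular and has risk at most $1/4+\gamma/25$.

Let a mechanism answer $j$ on cell $l$ with probability $w_{jl}$. The error odds of class 1 under $+$, class 2 under $+$, and class 2 under $-$ are respectively at least

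$$\frac{3w_{21}+\lambda w_{22}}{3w_{11}+\lambda w_{12}},\qquad\frac{w_{11}+3\lambda w_{12}}{w_{21}+3\lambda w_{22}},\qquad\frac{\lambda w_{11}+3w_{12}}{\lambda w_{21}+3w_{22}},$$

where a zero denominator means error 1. Adding numerators and denominators shows that one of the first two is at least $1/3$. Likewise, one of the first and third is at least $\lambda/3$. By symmetry, the worst-class error is thus at least $1/4$ under both hypotheses, and at least $\lambda/(3+\lambda)\ge1/4+3\gamma/16$ under one of them.

For each class, the log-odds of the two cells differ by $2\log\lambda\le4\gamma$ between the hypotheses. One example therefore has divergence at most $(4\gamma)^2/8$, and the data have divergence at most $12m\gamma^2<1/8$. By (7), the expected excess risk under some hypothesis is at least $(9/128-1/25)\gamma\ge0.003/\sqrt m$.

The larger of our two bounds is at least a constant times $m^{-1/2}+\Phi_m(\pi)$. □

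### B.2 Proof of Proposition 8

Modify the first construction of B.1 so that the single pair $A=\{1,2\}$ owns all $2n$ fringes. Take $n=\lfloor(K-4)/2\rfloor$ and $z_i=\pi(A)/(4n)$. Each class of $A$ puts mass $1/(4n)$ on each fringe and $1/2$ on the core.

Give each fringe a distinct tag $l\in\{3,\dots,K-2\}$. At its point for $j\in A$, let $p_j=2/3$ and $p_l=1/3$. With $u\equiv1$ and $v_1=v_2=1$, the fringe is rejected if $v_l=1$, and answered within $A$ if $v_l=0$. Core and private points are always accepted, so each competitor of B.1 is realized and is 2-regular.

Since $c\le1/12$, the inequalities (8) still hold, with the second sum having a single term. The proof of (9) is unchanged, and (9) is now $\gtrsim\min\{c\pi_1,\sqrt{c\pi_1K/m}\}$. □

### B.3 Proof of Theorem 7(b)

Constants in this proof may depend on $a$ and $c$. We use a standard consequence of the expansion of random biregular graphs (Sipser & Spielman, 1996). There are constants $b\ge2$ and $\alpha\in(0,1)$ such that, for all large even $d$, there are $d/2$ parity checks on $d$ bits with the following properties. Every bit lies in $b$ checks, every check contains $2b$ bits, and every nonempty set of at most $\alpha d$ bits meets some check in exactly one bit. The resulting code $\mathcal C$ has at least $2^{d/2}$ words and minimum distance greater than $\alpha d$.

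**Construction.** Introduce a *literal* class for each bit and each of its two values. For every check, every bit in it, and every assignment to its other $\nu=2b-1$ bits, introduce a *gate* class. Its premises are the $\nu$ literals of the assignment. Its conclusion is the literal of the remaining bit that satisfies the check. Each literal is the conclusion of the same number $\nu'$ of gates. Also introduce one *guard* class for each bit, and one *anchor* class. Up to normalization, the laws are as follows.

- A gate has mass $\nu-1$ on its core point, 1 on its fringe point, and 1 on the fringe point of each premise.
- A literal has mass 1 on its core point, $2\nu'$ on its fringe point, and 2 on the fringe point of each gate that concludes it.
- A guard has mass 1 on its core point and 1 on the fringe point of each literal of its bit.
- The anchor has mass 1 on its core point and 1 on the core point of one guard.

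Call a rule *consistent* if three conditions hold: a gate is on whenever all its premises are on; a literal is on whenever a gate concluding it is on; and no bit has both literals on. The anchor always has error $1/2$. Under a consistent rule, all the classes above have error at most $1/2$. Violating the three conditions gives some class an error of at least $\nu/(2\nu-1)$, $2/3$ and $2/3$, respectively.

Call a bit *erased* if neither of its literals is on. Under a consistent rule, no check has exactly one erased bit. So either more than $\alpha d$ bits are erased, or none is. In the latter case, the literals that are on spell a codeword.

Take an even $d\approx C_1m^{1/(2a-1)}$, where $C_1$ is a large constant. Assign these $O(d)$ classes to consecutive ranks starting at $n=C_2d$. Choose the integer $C_2$, independently of $C_1$, so that their priors lie in $[(1-\alpha/2)\pi_n,\pi_n]$. For large $m$, these ranks are below $K$. Note that $d\pi_n\asymp d^{1-a}$.

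Let $\gamma=\sqrt{d/m}/12$. For $z\in\mathcal C$, give class $K$ the following masses, up to normalization: $1-\gamma$ on its core point, $(1-\gamma)/d$ on the fringe point of each literal agreeing with $z$, and $(1+\gamma)/d$ on the fringe point of each other literal.

Let $u^z$ turn on the literals of $z$ and all gates concluding them. It is consistent, its worst-class error is $1/2$, and its rejection rate is $O(d^{1-a})$. It is $O(1)$-regular, because each core carries a constant fraction of its class, and each label is predicted only on a bounded number of classes whose priors are at most twice its own.

**Excess risk.** Consider any rule $\hat u\in\{1,2\}^K$.

1. If $\hat u$ is inconsistent, its excess risk is at least a positive constant for large $m$.
2. Suppose it is consistent and erases more than $\alpha d$ bits. For a literal, consider the marginal mass on its fringe point and on those of the gates concluding it, excluding class $K$. By symmetry, this mass lies in $[(1-\alpha/2)\mu\pi_n,\mu\pi_n]$ for one constant $\mu>0$. So $\hat u$ accepts at most $(1-\alpha)d\mu\pi_n+\pi_K$ of the fringe mass, while $u^z$ accepts at least $(1-\alpha/2)d\mu\pi_n$. Because of the anchor, the excess risk is $\gtrsim d^{1-a}$.
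3. Suppose it is consistent and spells a codeword other than $z$. Then class $K$ has error at least
$$\frac{1-\gamma+2\alpha\gamma}{2-2\gamma+2\alpha\gamma}\ge\frac12+\frac{\alpha\gamma}2.$$
Since $\gamma/d^{1-a}\asymp C_1^{a-1/2}$, a large $C_1$ makes the excess risk $\gtrsim d^{1-a}$.
4. If it is consistent and spells $z$, it accepts no more than $u^z$, and its excess risk is nonnegative.

For any two codewords, one example of class $K$ has divergence at most $3\gamma^2$. The data therefore have divergence at most $9m\gamma^2=d/16$. For uniformly random $z\in\mathcal C$, Fano's inequality bounds the probability of case 4 by

$$\frac{d/16+\log2}{(d/2)\log2}\le\frac12.$$

Hence, for some $z$, the expected excess risk is $\gtrsim d^{1-a}\asymp m^{-(a-1)/(2a-1)}$. □
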